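\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{bm}

\newcommand{\col}{\mathrm{col}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Rel}{\mathcal{R}}
\newtheorem{assmp}{\bf Assumption}
\newtheorem{prob}{\bf Problem}
\newtheorem{rem}{\bf Remark}
\newtheorem{lem}{\bf Lemma}
\newtheorem{thm}{\bf Theorem}
\newtheorem{cor}{\bf Corollary}

\begin{document}
\title{A Necessary and Sufficient Condition for Exact Nash Equilibrium Seeking over Links subject to Bounded Disturbances with Unknown Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider strongly monotone Lipschitz games whose players are uncertain nonlinear systems with a common clock, communicating over a jointly strongly connected switching network. Bounded disturbances with unknown bounds act on the links as well as on the plants. Some links are reliable at some times, meaning that, after a transient, their disturbances obey a known bound at those times. We prove that a deterministic control law can reach the exact Nash equilibrium with bounded states, inputs and transmitted signals if and only if the links that are reliable at arbitrarily late times form a \emph{weakly} connected graph. The players need not know these links, and a player may have no reliable incoming link. Under this condition, convergence can be made exponential, with a transmitted amplitude that exceeds the larger of the known bound and the actual disturbance bound by at most a prescribed margin. A fixed bit rate suffices if the reliable links are weakly connected over every window of a known length. If the players may toss coins and the disturbance cannot depend on the current toss, exponential convergence is achieved almost surely with no reliable link at all.
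\end{abstract}

\begin{IEEEkeywords}
Nash equilibrium seeking, switching graphs, link disturbances, nonlinear systems, adaptive control.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{D}{istributed} Nash equilibrium seeking asks players who know only their own costs to reach an equilibrium by exchanging signals with their neighbors. For single-integrator players, solutions are available over static networks \cite{Ye2017,Gadjov2019}, over time-varying networks that are always connected \cite{Bianchi}, and over jointly connected switching networks \cite{He,Liu}. High-order players with disturbances or unknown parameters were treated in \cite{Romano,Tang,LiTang}. Huang \cite{Huang24} showed that, over jointly strongly connected networks, uncertain nonlinear players can reach the exact equilibrium with bounded closed-loop signals although their inputs are corrupted by bounded disturbances with unknown bounds. In that result, every signal sent over a link arrives intact.

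Much less is known when disturbances of the same kind act on the links. Zero-mean link noise can be averaged out by decreasing gains \cite{HDNM}, but a general bounded disturbance cannot. For such disturbances, the results of \cite{Bauso,Garulli,Shi} give only approximate agreement, even for the simpler consensus problem. The resilient seeking algorithm of \cite{Resilient} tolerates arbitrary false messages, but it needs a redundant graph in which every player remains reachable after the suspect edges are removed. Quantized algorithms such as \cite{LiFu,Ren} converge exactly and exponentially, provided that the bits are delivered correctly.

If a bound on the link disturbances is known, correct delivery is easy: each bit is sent with a larger amplitude. If the bound is unknown, the amplitude must be adapted, and the usual adaptive approach lacks an error signal. A player can measure the effect of a disturbance on its own plant. It cannot measure the effect on a message, since a corrupted message may look exactly like a correct message from a different game.

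In this paper, we determine when link disturbances with unknown bounds can be rejected exactly. We keep the games, plants and networks of \cite{Huang24}. We assume in addition that the players have a common clock and know the dwell time and the connectivity window of the network. A link is called reliable at the times when its disturbance, after an unknown transient, must obey a known bound $\bar w\geq0$. The results are as follows.

\begin{enumerate}
\item A deterministic law achieving exact convergence with bounded states, inputs and transmitted signals exists if and only if the links that are reliable at arbitrarily late times form a weakly connected graph (Theorem \ref{thm:iff}). The directions of these links play no role. On a complete graph, for example, one player with a good receiver is enough, even if everything heard by all the others is corrupted.
\item Under this condition, one law gives exponential convergence without knowing the reliable links, the disturbance bounds, or the monotonicity and Lipschitz constants. For any chosen $\epsilon>0$, it can keep the transmitted amplitude at or below $\max\{W,\bar w\}+\epsilon$, where $W$ is the unknown disturbance bound (Theorem \ref{thm:suff}). Unless the reliable links are strongly connected, no well-posed law with transmitters limited to $W$ succeeds, even if $W$ is known (Theorem \ref{thm:sharp}).
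\item The bit rate is fixed if the reliable links are weakly connected over every connectivity window. In the general case it grows with time, and no law with a fixed symbol rate and a locally finite alphabet covers all weakly connected patterns of reliable links (Theorems \ref{thm:suff} and \ref{thm:sharp}).
\item With one coin toss per transmission, no reliable link is needed for almost sure exponential convergence, provided that the disturbance cannot depend on the current toss (Theorem \ref{thm:rand}).
\end{enumerate}

Weak connectivity suffices because reliable links are needed only to compare data, and equality is symmetric. A player that finds a discrepancy raises an alarm. The disturbance can hide the alarm only until the alarmed players have become louder than it is.

Several ingredients are borrowed. The fictitious output and the separation of seeking from tracking follow \cite{Romano,Huang24}. The one-bit iteration uses the zooming idea of \cite{Brockett,LiFu}, and the tracking law is a funnel controller \cite{Ilchmann,LeeTrenn}. Local checks that trigger a global action come from self-stabilization \cite{Awerbuch}, and the pasting of two executions comes from \cite{FLM}. Conditions mixing strong and weak connectivity occur in the different setting of secret and Byzantine-tolerant message transmission \cite{Renou,Srinathan}. The fact that an unpredictable signal cannot be cancelled is used in \cite{Capkun}. To our knowledge, the solvability condition, the two amplitude adaptation laws and their bounds are new.

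Section II formulates the problem. Section III constructs the control laws and proves the results.

\textbf{Notation} For a vector $x$, $\|x\|$ is the Euclidean norm and $|x|$ is the largest absolute value of an entry. The operator $\col$ stacks vectors, and $\bm 1$ is a vector of ones. A switching signal $\sigma$ takes finitely many values and is constant on intervals $[t_j,t_{j+1})$, where $t_0=0$ and $t_{j+1}-t_j\geq\tau_0$ for a dwell time $\tau_0>0$. A digraph is weakly connected if it is connected when the directions of its edges are ignored. A set of edges is always regarded as a graph on the set of all players.

\section{Preliminaries}

\subsection{Non-cooperative Games}

Let $\V=\{1,\dots,N\}$ with $N\geq2$. Player $i$ has an action $x_i\in\R^{n_i}$ and a cost $f_i(\bm x)$, where $\bm x=\col(x_1,\dots,x_N)\in\R^n$. A Nash equilibrium is a point at which no player can lower its cost by changing only its own action. Write $\nabla_if_i$ for the gradient of $f_i$ in $x_i$, and let $F=\col(\nabla_1f_1,\dots,\nabla_Nf_N)$.

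\begin{assmp}\label{a1}
Each $f_i$ is convex and continuously differentiable in $x_i$, and there is $\mu>0$ such that
$(\bm x-\bm x')^T(F(\bm x)-F(\bm x'))\geq\mu\|\bm x-\bm x'\|^2$ on $\R^n$.
\end{assmp}

\begin{assmp}\label{a2}
There is $\psi>0$ such that $\|F(\bm x)-F(\bm x')\|\leq\psi\|\bm x-\bm x'\|$ on $\R^n$.
\end{assmp}

Such a game has exactly one Nash equilibrium $\bm x^*$, namely the zero of $F$ \cite[Theorem 2.3.3]{FP}.

\subsection{Games with Uncertain Nonlinear Dynamics}

As in \cite{Huang24}, the actions obey
\begin{equation}\label{plant}
x_i^{(r_i)}+g_i(\xi_i,t)\theta_i=u_i+d_i,\quad i\in\V,
\end{equation}
where $r_i\geq1$ and player $i$ measures $\xi_i=\col(x_i,\dot x_i,\dots,x_i^{(r_i-1)})$. The vector $\theta_i$ is an unknown constant, and $d_i$ is piecewise continuous and bounded with an unknown bound. The function $g_i$ is continuous, and locally Lipschitz in $\xi_i$ uniformly in $t$. Here it need not be known.

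\begin{assmp}\label{a3}
There are continuous functions $\phi_i$ such that $\|g_i(\xi_i,t)\|\leq\phi_i(\xi_i)$ for all $\xi_i$ and $t$.
\end{assmp}

\subsection{Switching Networks with Disturbed Links}

The network is a switching digraph $(\V,\E_{\sigma(t)})$.

\begin{assmp}\label{a4}
There is $\nu>0$ such that, for every $t\geq0$, the union of $\E_{\sigma(\tau)}$ over $\tau\in[t,t+\nu)$ is strongly connected.
\end{assmp}

Up to the value of $\nu$, this is the joint strong connectivity used in \cite{Huang24}. Player $j$ broadcasts a vector signal $m_j(t)$, and player $i$ receives
\begin{equation}\label{channel}
y_{ij}(t)=m_j(t)+w_{ij}(t),\quad (j,i)\in\E_{\sigma(t)}.
\end{equation}
Each mode of the network has a possibly empty set $\Rel_{\sigma(t)}\subset\E_{\sigma(t)}$ of \emph{reliable} edges. Two modes may differ only in this set. Given a known number $\bar w\geq0$, a measurable disturbance $w=(w_{ij})$ is \emph{admissible} if
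\begin{equation}\label{W}
W:=\sup_{i,j,t}|w_{ij}(t)|<\infty
\end{equation}
and there is a time $T_w$ such that
\begin{equation}\label{reliable}
|w_{ij}(t)|\leq\bar w\quad\text{for } t\geq T_w,\ (j,i)\in\Rel_{\sigma(t)}.
\end{equation}
Neither $W$ nor $T_w$ is known. Let $\Rel_\infty$ be the set of edges that belong to $\Rel_{\sigma(t)}$ for arbitrarily large $t$.

A \emph{control law} consists of one rule for each player. The rule of player $i$ determines $u_i(t)$ and a measurable signal $m_i(t)$ from the time $t$, the cost $f_i$, and the history up to $t$ of $\xi_i$, of the set of edges entering $i$, and of the signals received on them. The rules may be nonlinear and discontinuous and may have unlimited memory. They are deterministic except in Section \ref{sec:rand}. A \emph{solution} is a family of signals on $[0,\infty)$ satisfying these rules, \eqref{plant} and \eqref{channel}.

\begin{prob}\label{p1}
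Given the network and $\bar w$, find a control law with the following property. For all games and plants satisfying Assumptions \ref{a1} to \ref{a3}, all initial states $\xi_i(0)$, all $d_i$ as above and all admissible $w$, a solution exists, and along every solution $\xi_i$, $u_i$ and $m_i$ are bounded and $\lim_{t\to\infty}\bm x(t)=\bm x^*$.
\end{prob}

\begin{rem}
As usual in adaptive control, the bounds on the signals may depend on the disturbance. Boundedness of $m_i$ is essential. Without it, the players could overpower every bounded disturbance by letting their amplitudes tend to infinity, even when the links are perfect.
\end{rem}

The next assumption is used only to obtain a fixed bit rate.

\begin{assmp}\label{a5}
For every $t\geq0$, the union of $\Rel_{\sigma(\tau)}$ over $\tau\in[t,t+\nu)$ is weakly connected.
\end{assmp}

\section{Main Result}

We build the control law in three steps. We then prove the converse results and treat randomized laws.

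\subsection{Perfect Information}

Suppose first that each player can publish a few bits per step, and that all players read them correctly. The players share $z=\col(z_1,\dots,z_N)\in\R^n$, a scale $s$ and a step size $\delta$. Player $i$ also has a private variable $v_i\in\R^{n_i}$. Initially,
\begin{equation}\label{init}
z=0,\quad s=1,\quad \delta=1/2,\quad v_i=0.
\end{equation}
In each step, player $i$ computes
\begin{equation}\label{vplus}
v_i^+=v_i-\delta\nabla_if_i(z)
\end{equation}
and publishes $(q_i,o_i)\in\{0,1\}^{n_i}\times\{0,1\}$. An entry of $q_i$ is $1$ exactly when the corresponding entry of $v_i^+-z_i$ is nonnegative. The overflow bit $o_i$ is $1$ exactly when $|v_i^+-z_i|>2s$. With $q$, $v$ and $v^+$ denoting the stacked vectors, the new value of $(z,s,\delta,v)$ is
\begin{equation}\label{step}
\begin{cases}
\big(z+s(2q-\bm 1),\,(1-\delta^2)s,\,\delta,\,v^+\big)&\text{if all }o_i=0,\\
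(0,\,1,\,\delta/2,\,0)&\text{otherwise.}
\end{cases}
\end{equation}
Let $z(k)$ be the value of $z$ after $k$ steps.

\begin{lem}\label{lem:iter}
Under Assumptions \ref{a1} and \ref{a2}, there are $C_0>0$ and $\rho\in(0,1)$, depending only on the game, such that $\|z(k)-\bm x^*\|\leq C_0\rho^k$ for all $k$.
\end{lem}

\begin{proof}
Call a maximal sequence of steps with the same $\delta$ a stage. A stage starts with $v=z=0$ and $s=1$. In a step without overflow, $|v^+-z-s(2q-\bm 1)|\leq s$. Since $1-\delta^2\geq3/4$, we have, before every step,
\begin{equation}\label{vz}
|v-z|\leq\tfrac43s.
\end{equation}
Let
\[
M=\max\Big\{\|\bm x^*\|,\frac{6\psi\sqrt n}{\mu}\Big\},\quad
\delta^*=\min\Big\{\frac\mu4,\frac1{3\psi M}\Big\}.
\]
We claim that a stage with $\delta\leq\delta^*$ has no overflow and satisfies $\|v-\bm x^*\|\leq Ms$ throughout. This inequality holds at the start of the stage. Suppose it holds before some step. Since $\mu\leq\psi$, we have $M\geq6\sqrt n$, so \eqref{vz} gives $\|z-\bm x^*\|\leq2Ms$. Hence
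\[
|v^+-z|\leq\tfrac43s+2\delta\psi Ms\leq2s,
\]
and there is no overflow. Moreover $\delta\leq\mu/\psi^2$, so the map $v\mapsto v-\delta F(v)$, which fixes $\bm x^*$, has Lipschitz constant at most $(1-2\delta\mu+\delta^2\psi^2)^{1/2}\leq1-\delta\mu/2$. Therefore
\begin{align*}
\|v^+-\bm x^*\|&\leq(1-\delta\mu/2)Ms+\tfrac43\delta\psi\sqrt n\,s\\
&\leq(1-\delta\mu/4)Ms\leq M(1-\delta^2)s,
\end{align*}
which proves the claim.

Every overflow halves $\delta$, so there is a last stage, possibly with $\delta>\delta^*$. In that stage, \eqref{vz} and the absence of overflow give
\[
\delta|F(z)|=|v^+-v|\leq|v^+-z|+|z-v|\leq4s.
\]
By Assumption \ref{a1}, $\mu\|z-\bm x^*\|\leq\|F(z)\|\leq4\sqrt n\,s/\delta$. The lemma follows with $\rho=1-\delta^2$ for the last value of $\delta$.
\end{proof}

Next we make the plant follow a piecewise constant set point $\zeta_i(t)$. Define the fictitious output
\begin{equation}\label{gamma}
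\gamma_i=\Big(\frac{d}{dt}+1\Big)^{r_i-1}x_i.
\end{equation}
It is a linear function of $\xi_i$, and $\dot\gamma_i=x_i^{(r_i)}+K_i\xi_i$ for a constant matrix $K_i$. We use
\begin{subequations}\label{funnel}
\begin{align}
\dot{\hat\gamma}_i&=\zeta_i-\hat\gamma_i,\quad \hat\gamma_i(0)=\gamma_i(0),\label{filter}\\
u_i&=-\frac{\eta_i}{1-\|\eta_i\|^2},\quad \eta_i=e^t(\gamma_i-\hat\gamma_i).
\end{align}
\end{subequations}

\begin{lem}\label{lem:track}
Under Assumption \ref{a3}, if $\zeta_i$ is bounded, then \eqref{plant} and \eqref{funnel} have a unique solution on $[0,\infty)$, and $\xi_i$ and $u_i$ are bounded. If also $\|\zeta_i(t)-x_i^*\|=O(e^{-\lambda t})$ with $0<\lambda<1$, then $\|\xi_i(t)-\col(x_i^*,0)\|=O(e^{-\lambda t})$.
\end{lem}

\begin{proof}
Since $\eta_i(0)=0$, there is a unique maximal solution in the region $\|\eta_i\|<1$, defined on some interval $[0,\omega)$. On this interval, $\hat\gamma_i$, $\dot{\hat\gamma}_i$ and $\gamma_i$ are bounded. The linear equation \eqref{gamma} is stable, so $\xi_i$ is bounded. By Assumption \ref{a3},
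\[
\Delta_i=K_i\xi_i-g_i(\xi_i,t)\theta_i+d_i-\dot{\hat\gamma}_i
\]
satisfies $\|\Delta_i\|\leq\bar\Delta$ on $[0,\omega)$ for some $\bar\Delta$. From $\dot\eta_i=\eta_i+e^t(u_i+\Delta_i)$ we obtain, almost everywhere,
\[
\frac12\frac{d}{dt}\|\eta_i\|^2\leq e^t\Big(1+\bar\Delta-\frac{\|\eta_i\|^2}{1-\|\eta_i\|^2}\Big).
\]
Thus $\|\eta_i\|^2\leq(1+\bar\Delta)/(2+\bar\Delta)$ on $[0,\omega)$. The solution is bounded and stays away from the boundary $\|\eta_i\|=1$, so $\omega=\infty$, and $\|u_i\|\leq2+\bar\Delta$.

Under the second hypothesis, \eqref{filter} and $\|\gamma_i-\hat\gamma_i\|<e^{-t}$ give $\gamma_i-x_i^*=O(e^{-\lambda t})$. The conclusion follows because $(d/dt+1)^{r_i-1}(x_i-x_i^*)=\gamma_i-x_i^*$ and $\lambda<1$.
\end{proof}

\subsection{Imperfect Information Case without Link Disturbances}\label{sec:flood}

We now let every player run its own copy of \eqref{step}, and spread the published bits through the network. Time is divided as follows.
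\begin{itemize}
\item A \emph{slot} is an interval $[lh,(l+1)h)$, where $h=\tau_0/2$ and $l\geq0$ is an integer. An edge is \emph{active} in a slot if it is present throughout the slot.
\item A \emph{frame} consists of $L=\lceil(\nu+2\tau_0)/h\rceil$ consecutive slots.
\item A \emph{round} consists of $N-1$ frames. Round $k\geq1$ is $[(k-1)T,kT)$, where $T=(N-1)Lh$.
\item \emph{Epoch} $p\geq0$ consists of rounds $2^p,\dots,2^{p+1}-1$.
\end{itemize}
Every time instant lies in an interval of length $\tau_0$ on which $\sigma$ is constant, and such an interval contains a whole slot. Apply this to the instants in $[a+\tau_0,a+\tau_0+\nu)$, where $a$ is the start of a frame. Assumption \ref{a4} then gives the following property.
\begin{itemize}
\item[(F)] For every nonempty proper subset $S$ of $\V$, every frame has a slot in which some edge from $S$ to $\V\setminus S$ is active.
\end{itemize}
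In the same way, under Assumption \ref{a5}, the edges that are reliable throughout some slot of a given frame are weakly connected.

Player $i$ stores $v_i$ and its own copy of $(z,s,\delta)$. It also has a register $\beta_i$ of $\bar n=n+N+1$ bits. The first bit is the \emph{alarm bit}. The others form $N$ fields, where field $j$ has $n_j+1$ bits. The player proceeds as follows.
\begin{enumerate}
\item[S1)] At the start of each epoch, it resets its variables to \eqref{init}.
\item[S2)] At the start of each round, it computes $(q_i,o_i)$ from its own copy, writes this pair in field $i$, and clears the other fields. It sets the alarm bit to $1$ if it \emph{files a request} in this round, and to $0$ otherwise. Requests are specified in the next subsection.
\item[S3)] In each slot, it sends $\beta_i$. At the end of the slot, it takes the bitwise OR of $\beta_i$ with the registers decoded on its active incoming edges, except that it never changes field $i$.
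\item[S4)] The content of $\beta_i$ at the end of round $k$ is called the \emph{word} $b_i(k)$. The player applies \eqref{step} to its copy and to $v_i$, reading all $(q_j,o_j)$ from this word.
\item[S5)] At the end of each epoch, it sets $\zeta_i$ to block $i$ of its copy of $z$, and holds this value during the next epoch. Initially $\zeta_i=0$. The input $u_i$ is given by \eqref{funnel}.
\end{enumerate}
Round $k$ is \emph{unanimous} if $b_1(k)=\dots=b_N(k)$. The next lemma settles the undisturbed case. Its second part does not assume correct decoding, which will be important later.

\begin{lem}\label{lem:flood}
Let Assumptions \ref{a1} to \ref{a4} hold.

(i) If all registers sent on active edges in a round are decoded correctly, then the round is unanimous, and the common word is the OR of the initial registers.

(ii) If all but finitely many rounds are unanimous, then $\xi_i$ and $u_i$ are bounded, and there is a constant $C$ such that
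\begin{equation}\label{exp}
\|\xi_i(t)-\col(x_i^*,0)\|\leq Ce^{-\lambda t},\quad t\geq0,\ i\in\V,
\end{equation}
where $\lambda=\min\{1/2,\ \ln(1/\rho)/(4T)\}$.
\end{lem}

\begin{proof}
(i) A bit that is initially $0$ in all registers stays $0$. Consider a bit that is initially $1$ in some register. If it lies in field $j$, then player $j$ holds the $1$ from the start, so the exception in S3 has no effect. By (F), the set of players holding this $1$ gains a member in every frame until it equals $\V$. This takes at most $N-1$ frames.

(ii) In a unanimous round, field $j$ of the common word is the pair computed by player $j$, because player $j$ never changes that field. Thus, if the copies agree at the start of such a round, they agree at its end, and the players have jointly performed one exact step of \eqref{vplus} and \eqref{step}. By S1, for all large $p$, the vector $\zeta=\col(\zeta_1,\dots,\zeta_N)$ equals $z(2^p)$ during epoch $p+1$. In that epoch $t<2^{p+2}T$, so Lemma \ref{lem:iter} gives
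\[
\|\zeta(t)-\bm x^*\|\leq C_0\rho^{t/(4T)}.
\]
Before these epochs, $\zeta$ takes only finitely many values. Lemma \ref{lem:track} completes the proof.
\end{proof}

\subsection{Imperfect Information Case with Link Disturbances}

To deal with $w$, the players compare their past words and adapt their amplitudes. In round $k\geq2$, they audit the rounds in a set $J(k)$. We consider two choices:
\begin{align*}
\text{short audit:}\quad&J(k)=\{k-1\},\\
\text{full audit:}\quad&J(k)=\{1,\dots,k-1\}.
\end{align*}
Fix an increasing unbounded sequence $\alpha(0),\alpha(1),\dots$ with $\alpha(0)>\bar w$. Player $i$ has a counter $c_i(k)$ with $c_i(1)=0$. The control law is completed by three more rules.
\begin{enumerate}
\item[S6)] Each slot of round $k$ is divided into equal parts, one for each $\kappa\in J(k)$. In the part assigned to $\kappa$,
\begin{equation}\label{signal}
m_i=\alpha(c_i(k))\,\col\big(2\beta_i-\bm 1,\ 2b_i(\kappa)-\bm 1\big).
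\end{equation}
In round $1$, the slots are not divided and the second block is zero. A receiver samples the first block at the start of the slot and the second block at the start of each part. It reads a positive entry as $1$ and any other entry as $0$.
\item[S7)] Player $i$ \emph{detects a conflict about round $\kappa$} if, on an active edge, it decodes a word for round $\kappa$ that differs from $b_i(\kappa)$. It files a request in round $k+1$ if and only if there is $\kappa\in J(k)$ such that it detects a conflict about $\kappa$ in round $k$ and has filed no request in rounds $\kappa+1,\dots,k$. No request is filed in rounds $1$ and $2$.
\item[S8)] Player $i$ is \emph{alarmed} in round $k$ if the alarm bit of $b_i(k)$ is $1$. In that case $c_i(k+1)=c_i(k)+1$. Otherwise $c_i(k+1)=c_i(k)$.
\end{enumerate}
The rules use $N$, the dimensions, $\tau_0$, $\nu$ and $\bar w$. They do not use $\Rel_{\sigma(t)}$, $W$, $\mu$ or $\psi$. With the short audit, a player sends $2\bar n$ bits per slot.

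Three consequences of the rules will be used. First, all bits on an active edge are decoded correctly if the disturbance on that edge is smaller than the amplitude of the sender throughout the slot. Second, a player that files a request is alarmed in the same round. Third, S7 implies the following property.
\begin{itemize}
\item[(P)] A player that detects a conflict about round $\kappa$ in round $k$ files a request in one of the rounds $\kappa+1,\dots,k+1$.
\end{itemize}

Call a round an \emph{alarm round} if some player is alarmed in it. The disturbance can forge alarms and can erase them. The following key lemma shows that it can nevertheless cause only a limited number of alarm rounds. No reliable link is needed for this.

\begin{lem}\label{lem:count}
Let Assumption \ref{a4} and \eqref{W} hold, and let $c^*$ be the least integer $c\geq0$ with $\alpha(c)>W$. With either audit, there are at most $4Nc^*$ alarm rounds.
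\end{lem}

\begin{proof}
Call player $i$ \emph{loud} in round $k$ if $c_i(k)\geq c^*$, and \emph{quiet} otherwise. A loud player stays loud, and its bits are decoded correctly on every active edge.

Let $k$ be an alarm round in which the set $Q$ of quiet players is nonempty. We claim that a member of $Q$ is alarmed in round $k$, $k+1$ or $k+2$. Suppose not. Then every player alarmed in these three rounds is outside $Q$, and so is loud from round $k$ on.

The set $S$ of players alarmed in round $k$ is nonempty and disjoint from $Q$. By (F), an edge $(j,i)$ with $j\in S$ and $i\notin S$ is active in some slot of round $k+1$. Since $j$ is loud and $k\in J(k+1)$, player $i$ decodes $b_j(k)$ correctly. This word differs from $b_i(k)$ in the alarm bit. By (P), player $i$ files a request in a round $k'\in\{k+1,k+2\}$.

During round $k'$, consider the set of players whose alarm bit is $1$. It contains $i$ from the start and never shrinks. All its members will be alarmed in round $k'$, so they are loud. By (F), it gains a member in every frame until it equals $\V$. Hence every player is alarmed in round $k'$, including the members of $Q$. This contradiction proves the claim.

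A counter changes only when its owner is alarmed. The claim therefore assigns to round $k$ an event in which a player is alarmed while still quiet, in one of the rounds $k$, $k+1$, $k+2$. There are at most $Nc^*$ such events, and each is assigned to at most three rounds. So at most $3Nc^*$ alarm rounds have a quiet player.

It remains to count the alarm rounds from the first round $K$ in which all players are loud, if there is one. By Lemma \ref{lem:flood}(i), whose proof uses only (F), every round $k\geq K$ is unanimous, and it is an alarm round only if a request is filed in it. A conflict detected in such a round must be about a round $\kappa<K$. By S7, a player that has filed a request in a round $k\geq K$ never files another. Hence there are at most $N$ alarm rounds from $K$ on.

For $c^*\geq1$, the total is at most $3Nc^*+N\leq4Nc^*$. For $c^*=0$, we have $K=1$, so there is no conflict, no request and no alarm.
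\end{proof}

\begin{thm}\label{thm:suff}
Under Assumptions \ref{a1} to \ref{a4}, apply the control law S1 to S8. Suppose that either

(a) the full audit is used and $\Rel_\infty$ is weakly connected, or

(b) the short audit is used and Assumption \ref{a5} holds.

Then the law solves Problem \ref{p1}, and every solution satisfies \eqref{exp}. The rate $\lambda$ depends only on the game and on $T$, while $C$ may depend on the solution. If, for some $\epsilon>0$,
\begin{equation}\label{alpha}
\alpha(c)=\bar w+\epsilon\big(1+\log_{5N}(1+c)\big),
\end{equation}
then
\begin{equation}\label{amp}
|m_i(t)|\leq\max\{W,\bar w\}+\epsilon,\quad t\geq0,\ i\in\V.
\end{equation}
\end{thm}

\begin{proof}
The signals $m_i$ and $\zeta_i$ do not depend on the plant states, and they are determined slot by slot for all time. By Lemma \ref{lem:count}, $c_i(k)\leq4Nc^*$, so $|m_i(t)|\leq\alpha(4Nc^*)$.

Suppose \eqref{alpha} holds. If $c^*=0$, this bound equals $\bar w+\epsilon$. If $c^*\geq1$, then $1+4Nc^*\leq5Nc^*$, and therefore
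\[
\alpha(4Nc^*)\leq\alpha(c^*-1)+\epsilon\leq W+\epsilon.
\]
This proves \eqref{amp}.

Every request produces an alarm round. By Lemma \ref{lem:count}, we can choose $K_1\geq1$ with $K_1T\geq T_w$ such that no request is filed after round $K_1$. By (P), no player ever detects a conflict about a round $\kappa\geq K_1$.

Fix $\kappa\geq K_1$. Suppose that an edge $(j,i)$ is reliable throughout a slot of a round $k$ with $\kappa\in J(k)$. This slot starts no earlier than $T_w$. By \eqref{reliable} and $\alpha(0)>\bar w$, player $i$ decodes $b_j(\kappa)$ correctly. Since it detects no conflict,
\begin{equation}\label{equal}
b_i(\kappa)=b_j(\kappa).
\end{equation}
In case (a), every edge of $\Rel_\infty$ is reliable throughout arbitrarily late slots, and $\kappa\in J(k)$ for all $k>\kappa$. So \eqref{equal} holds on $\Rel_\infty$. In case (b), \eqref{equal} holds on all edges that are reliable throughout some slot of round $\kappa+1$. In both cases, it holds on a weakly connected set of edges, so round $\kappa$ is unanimous. Lemma \ref{lem:flood}(ii) now gives the remaining assertions.
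\end{proof}

\begin{rem}
The proof does not require that the amplitudes ever exceed $W$, or that decoding errors stop. It shows that the errors which persist do not affect the words. The factor $C$ depends on the whole disturbance, which may stay small for a long time before it acts.
\end{rem}

\begin{rem}
The sequence $\alpha$ trades amplitude against the number of alarms. With \eqref{alpha}, the bound of Lemma \ref{lem:count} is exponential in $W/\epsilon$. With $\alpha(c)=A_0(1+c)$ and $A_0>\bar w$, there are at most $4NW/A_0$ alarm rounds, and $|m_i|\leq A_0+4NW$. Note also that the proof of eventual unanimity makes no use of the game. It applies to any algorithm in which each agent publishes a fixed number of bits per step.
\end{rem}

\subsection{The Solvability Condition}

We can now characterize the networks on which the problem has a solution.

\begin{thm}\label{thm:iff}
Under Assumption \ref{a4}, for any $\bar w\geq0$, Problem \ref{p1} is solvable by a deterministic control law if and only if $\Rel_\infty$ is weakly connected.
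\end{thm}

\begin{proof}
Sufficiency is Theorem \ref{thm:suff}(a). For necessity, suppose that a law solves Problem \ref{p1}. Let $S$ be a nonempty proper subset of $\V$, and number the players so that $1\in S$ and $2\notin S$. Let $e_i$ be the first unit vector of $\R^{n_i}$. For $\chi\in\R$, define the game $\Gamma_\chi$ by
\begin{equation}\label{games}
f_1=\tfrac12\|x_1-e_1e_2^Tx_2\|^2,\quad f_2=\tfrac12\|x_2-\chi e_2\|^2,
\end{equation}
and $f_i=\frac12\|x_i\|^2$ for $i\geq3$. It satisfies Assumptions \ref{a1} and \ref{a2} with $\mu=1/2$ and $\psi=2$. Its equilibrium has $x_1^*=\chi e_1$. Only $f_2$ depends on $\chi$.

Take $\theta_i=0$, $d_i=0$ and $\xi_i(0)=0$. Let $\Sigma^\chi$ be a solution for $\Gamma_\chi$ with $w=0$, and let $m_j^\chi$ be its transmitted signals, which are bounded. For $\chi'\neq\chi$, set
\begin{equation}\label{paste}
w_{ij}=\begin{cases}
m_j^{\chi'}-m_j^{\chi},& i\in S,\ j\notin S,\\
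m_j^{\chi}-m_j^{\chi'},& i\notin S,\ j\in S,\\
0,&\text{otherwise.}
\end{cases}
\end{equation}
These are fixed bounded functions of time. Give the players in $S$ their signals from $\Sigma^{\chi'}$, and give the other players their signals from $\Sigma^\chi$. Under \eqref{paste}, each player receives exactly what it received in the solution from which its signals were taken. Its cost in $\Gamma_\chi$ is also the same as in that solution. Hence the combined signals form a solution for $\Gamma_\chi$ under \eqref{paste}. Along it, $x_1(t)\to\chi'e_1\neq x_1^*$. So \eqref{paste} cannot be admissible.

If $\Rel_\infty$ is not weakly connected, let $S$ be one of its weak components. After some time, no edge between $S$ and $\V\setminus S$, in either direction, is ever reliable. Then \eqref{paste} is admissible, which is a contradiction.
\end{proof}

The necessity proof allows the law to depend on the entire switching signal and on the reliable edges. The sufficiency proof uses no knowledge of the reliable edges. This gives the following consequence.

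\begin{cor}
Let the graph be static and strongly connected, and let all edges be reliable except for an unknown fixed set of at most $B$ edges. One deterministic law solves Problem \ref{p1} for all such sets if and only if every partition of $\V$ into two nonempty parts is crossed by at least $B+1$ edges, counting both directions.
\end{cor}

\begin{proof}
The condition says that deleting at most $B$ edges always leaves a weakly connected graph. Apply Theorems \ref{thm:suff}(b) and \ref{thm:iff}.
\end{proof}

In particular, every static strongly connected network tolerates one such edge. This includes a directed ring, in which that edge is the only route to some player.

We next show that the amplitude bound and the growing bit rate of the full audit reflect real limitations. Call a law \emph{well posed} if the equations of every group of players have a solution on $[0,\infty)$ whenever the signals received from outside the group are prescribed, bounded and measurable. Call a set \emph{locally finite} if it has finitely many points in each ball.

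\begin{thm}\label{thm:sharp}
(i) Suppose that $\Rel_\infty$ is not strongly connected, and let $W_0>0$. For every well-posed deterministic law whose transmitters are limited to $|m_i|\leq W_0$, there are a game of the form \eqref{games}, an admissible disturbance with $W\leq W_0$, and a solution along which $\bm x$ does not converge to $\bm x^*$.

(ii) Let the graph be static and strongly connected. Consider a deterministic law that does not depend on $\Rel_{\sigma(t)}$, and whose signals $m_i$ are constant on slots of a fixed length and take values in a fixed locally finite set. Then there is a pattern $\Rel_{\sigma(t)}$ with dwell time $\tau_0$, for which $\Rel_\infty$ is the whole graph, such that the law does not solve Problem \ref{p1}.
\end{thm}

\begin{proof}
(i) There is a nonempty proper subset $S$ of $\V$ that no edge of $\Rel_\infty$ enters. Number the players so that $1\in S$ and $2\notin S$. Take a solution for the group $S$ in which all signals received from outside $S$ are zero. It serves for every $\Gamma_\chi$. For each $\chi$, complete it by a solution for the group $\V\setminus S$ driven by the signals from $S$. The result is a solution with $w_{ij}=-m_j$ on the edges entering $S$ and $w_{ij}=0$ elsewhere. This disturbance is admissible, and $W\leq W_0$. Since $x_1(t)$ does not depend on $\chi$, it converges to $\chi e_1$ for at most one $\chi$.

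(ii) Suppose the law solves the problem for all such patterns. Choose undisturbed solutions $\Sigma^\chi$ as in the proof of Theorem \ref{thm:iff}. They do not depend on the pattern. Since $\R$ is uncountable, there is an integer that bounds the transmitted signals of infinitely many $\Sigma^\chi$. On any window $I_a=[2a\tau_0,(2a+1)\tau_0)$, $a=0,1,\dots$, the transmitted signals of these solutions can take at most $P$ different forms, with $P$ independent of $a$.

Choose $P+1$ of these solutions. On each window, two of them have identical transmitted signals. Hence one pair $\Sigma^\chi,\Sigma^{\chi'}$ has identical transmitted signals on infinitely many windows. Declare all edges reliable on those windows, and none reliable at other times. Then \eqref{paste} with $S=\{1\}$ is admissible, contrary to the proof of Theorem \ref{thm:iff}.
\end{proof}

\subsection{Randomized Control without Reliable Links}\label{sec:rand}

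The disturbance \eqref{paste} cancels the signal that is currently being sent. We finally show that the need for reliable links disappears when that signal cannot be predicted.

In slot $l$, player $i$ tosses a private coin $\varepsilon_i(l)\in\{-1,1\}$. The switching signal is deterministic, while the disturbance may be random.

\begin{assmp}\label{a6}
There is a filtration $(\mathcal F_l)$ such that all $w_{ij}(lh)$ are $\mathcal F_l$-measurable, and each $\varepsilon_i(l)$ is $\mathcal F_{l+1}$-measurable, fair, and independent of $\mathcal F_l$. Moreover, \eqref{W} holds almost surely.
\end{assmp}

This covers every bounded function of time. It also covers bounded disturbances chosen by an opponent who knows the game, the law, and all earlier transmissions and coins.

Keep S1 to S5, but hold the first bit of every register at $1$, so that it serves as a sign reference. Replace S6 to S8 by the following rules, in which all amplitudes $A_i$ start from a common value $A_0>0$.
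\begin{enumerate}
\item[R1)] In slot $l$, player $i$ sends $m_i=\varepsilon_i(l)A_i(2\beta_i-\bm 1)$. A receiver samples at time $lh$. It reads an entry as $1$ if the product of that entry and the first entry is positive, and as $0$ otherwise.
\item[R2)] Player $i$ doubles $A_i$ at the end of slot $l$ if $|y_{ij}(lh)|\geq2A_i$ for some edge $(j,i)$ active in that slot.
\end{enumerate}

\begin{thm}\label{thm:rand}
Under Assumptions \ref{a1} to \ref{a4} and \ref{a6}, with no condition on $\Rel_{\sigma(t)}$, this law has the following properties almost surely. The signals $\xi_i$ and $u_i$ are bounded, $|m_i(t)|\leq\max\{A_0,2W\}$ for all $i$ and $t$, and \eqref{exp} holds with a random $C$.
\end{thm}

\begin{proof}
Let $\bar A$ be the least of the numbers $A_0,2A_0,4A_0,\dots$ that exceeds $W$. Then $\bar A\leq\max\{A_0,2W\}$. While all amplitudes are at most $\bar A$, we have $|y_{ij}|\leq\bar A+W<2\bar A$, so a player with amplitude $\bar A$ does not double it. By induction, all amplitudes remain at most $\bar A$. Thus each $A_i$ doubles finitely often and reaches a final value $A_i^\infty$.

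Fix an edge $(j,i)$. Let $E_l$ be the event that this edge is active in slot $l$ and that the amplitudes in this slot satisfy
\[
A_j+|w_{ij}(lh)|\geq2A_i.
\]
Let $D_l$ be the event that player $i$ doubles its amplitude at the end of slot $l$. The amplitudes and registers used in slot $l$ are $\mathcal F_l$-measurable, so $E_l\in\mathcal F_l$ and $D_l\in\mathcal F_{l+1}$.

Consider the first entry of $w_{ij}(lh)$ with the largest absolute value. Given $\mathcal F_l$, its product with the corresponding entry of $m_j$ is nonnegative with probability at least $1/2$. In that case $|y_{ij}(lh)|=A_j+|w_{ij}(lh)|$. Hence
\[
\Pr(D_l\mid\mathcal F_l)\geq\tfrac12\quad\text{on }E_l.
\]
L\'evy's extension of the Borel--Cantelli lemmas \cite[Section 12.15]{Williams} states that, for events $D_l\in\mathcal F_{l+1}$, almost surely $D_l$ occurs infinitely often if and only if $\sum_l\Pr(D_l\mid\mathcal F_l)=\infty$. Since $D_l$ occurs finitely often, so does $E_l$, almost surely.

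Therefore, almost surely, every active edge $(j,i)$ in every sufficiently late slot satisfies
\begin{equation}\label{late}
A_j^\infty+|w_{ij}(lh)|<2A_i^\infty.
\end{equation}
The ratio $A_j^\infty/A_i^\infty$ is an integer power of $2$, so \eqref{late} implies $A_j^\infty\leq A_i^\infty$. By (F), the edges active in a late frame are strongly connected. Hence all final amplitudes equal one number $A$, and \eqref{late} becomes $|w_{ij}(lh)|<A$. All late registers are thus decoded correctly. Parts (i) and (ii) of Lemma \ref{lem:flood} finish the proof.
\end{proof}

\begin{rem}
The restriction in Assumption \ref{a6} cannot simply be dropped. If the disturbance may depend on the current coins as well as the earlier ones, one can form \eqref{paste} from two solutions driven by the same coins. Weak connectivity of $\Rel_\infty$ is then necessary for randomized laws too.
\end{rem}

\begin{rem}
All the laws above rely on a common clock and on exact measurement of each player's own state. The inputs in \eqref{funnel} are bounded, but the gain $e^t$ is not. The impossibility results hold for laws with these resources. Whether the common clock can be removed from the positive results is left open.
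\end{rem}

\end{document}
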